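# The basin of attraction of online stochastic gradient descent in high-dimensional inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for online stochastic gradient descent (SGD) fix the initialization and then draw the data. We reverse this order and ask which initializations succeed on a given stream of data. For rank-one estimation on the $N$-dimensional sphere, the population dynamics suggests a half-sphere. We show that the edge of the true basin is governed by a spherical spin glass built from the gradient noise.

For a small step size parameter $\delta$ and any information exponent $k\ge2$, every start succeeds once its population loss is below the equatorial value by $\delta E_*^2/4$, where $E_*$ is the ground state energy of this spin glass. Closer to the equator, some starts are carried across it. For even $k$ we deduce the sample complexity of recovery from all starts in a spherical cap, with its sharp constant. On the scale of a random initialization it is, up to logarithms, $N$ times the sample complexity from one start. For $k=2$ and fixed $\delta$, we find the limiting law of the boundary of the basin, and an explicit step size beyond which this boundary is rough. In phase retrieval, this is exactly the step size at which the correlation grows fastest.

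## 1. Introduction

Online SGD reads a stream of samples once and takes one gradient step for each. In high-dimensional inference, a run has two phases. In the search phase, the iterate is nearly orthogonal to the unknown parameter and the noise is much larger than the drift. In the descent phase, the iterate follows the gradient flow of the population loss.

Ben Arous, Gheissari and Jagannath [BGJ21] showed that for rank-one problems on $\mathbb S^{N-1}$, the length of the search phase is set by the *information exponent* $k$. This is the degree of the first non-constant term of the population loss at the equator. Up to logarithmic factors, recovery takes $N\alpha_c(N,k)$ samples, where $\alpha_c$ is $1$, $\log N$ or $N^{k-2}$ according as $k=1$, $k=2$ or $k\ge3$. This picture has been complemented by scaling limits [BGJ24], guarantees from arbitrary starts [TV23], sharp constants [Dey26], and lower bounds for other versions of the algorithm [BS26].

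These results concern one start, chosen independently of the data. Theorem 3.1 of [BGJ21], for instance, has the form
$$\inf_{x\in\text{cap}}\mathbb P(\text{SGD recovers from }x)\to1 .$$
The data, however, define a single random map from starts to outputs, and such a statement does not say that this map sends the whole cap to the parameter. That stronger property is what one needs if the start is computed from the same samples, or is chosen by an adversary. We therefore ask:

1. Given the data, how far from the equator must one go before *every* start succeeds?
2. How many samples does it cost to move the infimum inside the probability?
3. What does the boundary between successful and unsuccessful starts look like?

We find that the exponents in the first two answers depend only on $k$. The constants, and the third answer, depend on how the noise at different starts is correlated. The law of a single run does not determine them (Remark 2.3).

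### 1.1. Formalizing "every start": uniform recovery

We use the setting of [BGJ21]. The samples $Y^1,Y^2,\dots$ are i.i.d., with a law that depends on an unknown $\theta\in\mathbb S^{N-1}$. The loss $\mathcal L(x;Y)$ has expectation
$$\Phi(x)=\phi(m(x)),\qquad m(x)=x\cdot\theta .$$
We call $m(x)$ the latitude of $x$, and $\mathbb S_0=\{m=0\}$ the equator. Throughout, $\phi$ does not depend on $N$ and has information exponent $k\ge2$. That is, $\phi\in C^{k+1}([-1,1])$ and, for some $\lambda>0$,
$$\phi(m)=\phi(0)-\lambda m^k+O(|m|^{k+1}).$$

An iterative algorithm produces a family of estimators $\hat\theta(x)$ indexed by its start. We say that it *recovers uniformly* from a set $A\subset\mathbb S^{N-1}$ if $\inf_{x\in A}m(\hat\theta(x))\to1$ in probability as $N\to\infty$.

### 1.2. Algorithm and assumptions

Let $\nabla$ be the spherical gradient. Online SGD with step size parameter $\delta$ is
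$$X_0(x)=x,\qquad X_t=\frac{X_{t-1}-\frac\delta N\nabla\mathcal L(X_{t-1};Y^t)}{\big|X_{t-1}-\frac\delta N\nabla\mathcal L(X_{t-1};Y^t)\big|}.$$
All starts use the same samples. We write $m_t(x)=m(X_t(x))$, and the output is $X_M(x)$ with $M=\alpha N$. We always assume that $\alpha$ and $1/\delta$ are at most polynomial in $N$. The abbreviation w.h.p. means with probability tending to one.

As in [BGJ21], **Assumption A** is that $\phi'<0$ on $(0,1)$. Their Assumption B bounds a few moments of the gradient of the sample-wise error $H^t(x)=\mathcal L(x;Y^t)-\Phi(x)$. To treat all starts at once we need tail bounds instead. Let $\|Z\|_{\psi_1}=\inf\{u:\mathbb Ee^{|Z|/u}\le2\}$.

**Assumption C.** The field $\nabla H$ is centered and almost surely continuous. There is $C_1$ such that for all $N$ and all unit vectors $x,x',v$,
$$\|\nabla H(x)\cdot v\|_{\psi_1}\le C_1,\qquad\|(\nabla H(x)-\nabla H(x'))\cdot v\|_{\psi_1}\le C_1|x-x'| .$$

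The weaker **Assumption C′** asks for these bounds in every $L^p$, with constants that may depend on $p$. We also need the covariance of the noise to be isotropic on the equator.

**Assumption D.** Uniformly over $x,x'\in\mathbb S_0$,
$$\mathbb E\big[(\nabla H(x)\cdot\theta)(\nabla H(x')\cdot\theta)\big]=\xi(x\cdot x')+o(1),\qquad\tfrac1N\mathbb E\big[\nabla H(x)\cdot\nabla H(x')\big]=\nu(x\cdot x')+o(1).$$
Here $\xi$ and $\nu$ are non-constant power series with non-negative coefficients, and $\xi'(1),\nu'(1)<\infty$.

### 1.3. Main results

**Definition 1.1.** Let $\mathcal G$ be the centered Gaussian field on $\mathbb S_0$ with covariance $\xi(x\cdot x')$. The *ground state energy* of the problem and the *critical latitude* are
$$E_*=\lim_{N\to\infty}\frac1{\sqrt N}\,\mathbb E\max_{\mathbb S_0}\mathcal G,\qquad m_c=\Big(\frac{\delta E_*^2}{4\lambda}\Big)^{1/k}.$$

The field $\sqrt N\mathcal G$ is a mixed spherical spin glass. For polynomial $\xi$, the limit exists by [CS17, JT17] and equals
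$$E_*=\frac12\inf_u\Big\{\xi'(0)u(0)+\int_0^1\Big(\xi''u+\frac1u\Big)dq\Big\},$$
where $u$ ranges over positive, concave, non-increasing functions. It then exists for general $\xi=\sum\xi_nq^n$, since by the Sudakov–Fernique inequality the terms of degree above $p$ contribute at most $(\sum_{n>p}n\xi_n)^{1/2}$. It is positive because $\xi$ is not constant.

Our first result locates the edge of the basin.

**Theorem 1.2.** *Suppose that Assumptions A, C and D hold and that $\delta\to0$. Let $\alpha\gg\delta^{-1}\log(1/\delta)$ if $k=2$, and $\alpha\gg\delta^{-2+2/k}$ if $k\ge3$.*

*(a) If $\gamma>1$, online SGD recovers uniformly from $\{m\ge\gamma m_c\}$. W.h.p. all of these runs have $m_t>0$ for all $t\le M$.*

*(b) If $0\le\gamma<1$ and $\kappa>0$, then w.h.p. the set $\{m=\gamma m_c\}$ contains a start with $m_M\ge1-\kappa$, and a start with $m_t<0$ for some $t\le M$.*

*(c) If moreover $k$ is even, then w.h.p. this set contains a start with $m_M<0$, and a start with $\max_{t\le M}|m_t|\le K\delta^{1/k}$, where $K$ is a constant.*

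Our second result optimizes over the step size. For $k\ge3$ and $0<B<4/k$, let $\tau_k(B)$ be the supremum of the blow-up times of
$$\dot u=u^{k-1}+v,\qquad u(0)=1,\qquad\text{over all }v\text{ with }\int_0^\infty v^2\le B.$$
Put $c_k=\inf_B\tau_k(B)/B$. We check in Section 7 that $1\le c_k<\infty$. For a latitude $\bar m$, define
$$\alpha_u(\bar m)=\frac{E_*^2}{\phi'(\bar m)^2}\times\begin{cases}\frac12\log(1/\bar m)&k=2,\\ c_k&k\ge3.\end{cases}$$

**Theorem 1.3.** *Suppose that Assumptions A, C and D hold. Let $\bar m\to0$, with $1/\bar m$ at most polynomial in $N$, and fix $\kappa>0$.*

*(a) If $\alpha\ge(1+\kappa)\alpha_u(\bar m)$, there is a step size $\delta\asymp\bar m^k$ with which online SGD recovers uniformly from $\{m\ge\bar m\}$.*

*(b) Let $\alpha\le(1-\kappa)\alpha_u(\bar m)$ and $\delta\to0$. If $k$ is odd, assume also that $\delta=O(\bar m^k)$. Then*
$$\inf_{x:\,m(x)\ge\bar m}\ \max_{t\le M}|m_t(x)|\to0\quad\text{in probability.}$$

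The caps in [BGJ21] have $\bar m\asymp N^{-1/2}$. For them $\alpha_u\asymp N\alpha_c(N,k)$, for every $k\ge2$. Thus for even $k$, uniform recovery takes order $N^2\log N$ samples when $k=2$, and order $N^k$ otherwise.

Our third result describes the boundary when $k=2$ and $\delta$ is fixed. Let $F_s(q)$ solve $\partial_sF=\nu(F)-\nu(1)F$ with $F_0=q$, and set
$$\mu=\frac{2\lambda}\delta-\frac{\nu(1)}2,\qquad\xi_\delta(q)=\int_0^\infty e^{-2\mu s}\,\xi(F_s(q))\,ds .$$
Fix a sufficiently small constant $\rho_1>0$. Let $\sigma(x)$ be the sign of $m_t(x)$ at the first time that $|m_t(x)|\ge\rho_1$.

**Theorem 1.4.** *Suppose that Assumptions C′ and D hold, that $k=2$, and that $0<\delta<4\lambda/\nu(1)$ is fixed.*

*(a) Let $x^1,\dots,x^n$ be deterministic starts with $\sqrt Nm(x^i)\to z_i$ and $x^i\cdot x^j\to q_{ij}$. Then $(\sigma(x^i))_i$ converges in law to $(\operatorname{sgn}(z_i-\mathcal B_i))_i$, where $\mathcal B$ is a centered Gaussian vector with covariance $\xi_\delta(q_{ij})$.*

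*(b) Let $P(r)$ be the limit as $N\to\infty$ of $\mathbb P(\sigma(x)\ne\sigma(x'))$, for $x,x'\in\mathbb S_0$ with $|x-x'|=r$. As $r\to0$,*
$$P(r)=r^{\mathsf h+o(1)},\qquad\mathsf h=\begin{cases}1&\delta\le4\lambda/\nu'(1),\\[2pt]\dfrac{4\lambda/\delta-\nu(1)}{\nu'(1)-\nu(1)}<1&\delta>4\lambda/\nu'(1).\end{cases}$$

In the sense of finite-dimensional distributions, then, the boundary is the graph over the equator of a spin glass with mixture $\xi_\delta$. For a smooth boundary $P(r)$ would be of order $r$. Beyond $\delta=4\lambda/\nu'(1)$, the boundary has the roughness of a fractional Brownian surface of index $\mathsf h$.

### 1.4. Discussion of the main results

Near the equator, one step changes the latitude by approximately
$$\frac\delta N\,k\lambda m^{k-1}-\frac\delta N\nabla H^t(X_{t-1})\cdot\theta .$$
The second terms sum to the *directional error martingale* of [BGJ21]. For one start, its size at time $t$ is $\delta\sqrt t/N$. As a function of the start it is close to a Gaussian field, whose maximum is larger by a factor of order $\sqrt N$. This maximum balances the drift at latitudes of order $\delta^{1/k}$.

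On that scale, choosing a start amounts to choosing a forcing term for the population dynamics. We prove that the available forcing terms are exactly those of $L^2$ norm at most $E_*$ (Theorem 3.1). The least squared norm needed to force the latitude from $m$ to zero is $4(\phi(0)-\phi(m))/\delta$, which explains $m_c$. Theorem 1.4 predicts the same height, since $\xi_\delta\sim\frac\delta{4\lambda}\xi$ as $\delta\to0$.

The exceptional starts can also help. In Theorem 1.2(b) one may take $\gamma=0$ and let $\delta\to0$ arbitrarily slowly. Hence for every $k$ and every $\alpha\to\infty$, SGD with a suitable step size recovers from some start that has no correlation with $\theta$ at all.

We now compare with earlier work. Uniform statements are standard for the empirical risk. They come from uniform convergence of its gradient [MBM18], or from counts of its critical points, which for spiked tensors populate a band around the equator [BMMN19]. Uniform convergence also gives sample bounds of order $N^k$, up to logarithms, for single-index models [BBSS22]. We know of no earlier sharp uniform threshold for the online algorithm. Fractal boundaries in training have been studied in [SD24, LG25, LM25], outside the high-dimensional limit considered here. The exponent $\mathsf h$ is the uncertainty exponent of [GMOY83]. That it should be an escape rate divided by a Lyapunov exponent is a prediction of [KG85].

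Our proofs use several classical ideas. Theorem 3.1 has the form of Strassen's law [Str64], and its convexity step is that of the Dvoretzky–Milman theorem [Ver18]. The cost of forcing is the quasipotential of [FW84]. We obtain continuity in the start by the moment method for stochastic flows [Kun90], here with moments of order $4N$. The Gaussian comparison is a Lindeberg-type argument, as for spin glasses in [CH06]. The diffusion limit in Section 8 is a version for several runs of those in [BGJ24].

**Remark 1.5.** Some questions remain open. For odd $k$ and $\delta\gg\bar m^k$, part of the cap crosses the equator, but we do not determine how long its last point takes to return. The exceptional starts depend on $\theta$ and on the data, and we do not claim that they can be found efficiently. Finally, Theorem 1.4 takes $N\to\infty$ before $r\to0$, so it does not give the Hausdorff dimension of the boundary at finite $N$.

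## 2. Applications to some inference problems

The two propositions in this section are proved in Appendix B.

### 2.1. Single-layer networks, online PCA and Gaussian mixtures

Let $Y=(a,y)$ with $a=z\theta+a^\perp$. Here $a^\perp$ is a standard Gaussian vector in $\theta^\perp$, independent of $(z,y)$. The law of $(z,y)$ does not depend on $N$, and $z\ne0$ almost surely. Take $\mathcal L(x;Y)=\ell(a\cdot x,y)$, with information exponent $k\ge2$, and write $g(u,y)=\partial_u\ell(u,y)$.

**Proposition 2.1.** *If $z$ and $g(0,y)$ are sub-Gaussian and $\partial_ug$ is bounded, then Assumption C holds. If $z$ and $y$ have all moments, and $g$ and $\partial_ug$ have polynomial growth, then Assumption C′ holds. In both cases Assumption D holds with*
$$\xi(q)=\mathbb E[z^2g(G,y)g(G',y)],\qquad\nu(q)=\mathbb E[g(G,y)g(G',y)],$$
*where $G,G'$ are standard Gaussians with correlation $q$, independent of $(z,y)$.*

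Assumption C therefore covers supervised learning with the squared loss, bounded noise, and a bounded smooth activation with bounded derivatives. It also covers the balanced Gaussian mixture, where $g=-\tanh u$. For online PCA with covariance $I+\lambda\theta\theta^T$ we have $g=-2u$ and $\xi(q)=4(1+\lambda)q$, so that $m_c^2=\delta(1+\lambda)/\lambda$.

If $g$ is odd in $u$, then $\nu$ has only odd powers, and $\nu'(1)>\nu(1)$ unless $g$ is linear. So when $k=2$, every non-quadratic sign-symmetric loss in this class has a window of step sizes in which SGD leaves the equator and the boundary is rough.

### 2.2. Phase retrieval

Take $z$ standard Gaussian, $y=z^2$ and $\ell=(u^2-y)^2$. Then $\lambda=4$ and $\xi(q)=\nu(q)=96(q+q^3)$. Theorem 1.4 applies for $\delta<1/12$ and gives
$$\mathsf h=\min\Big\{1,\frac1{12\delta}-1\Big\}.$$
Near the equator, the latitude grows at exponential rate $\delta^2\mu=8\delta-96\delta^2$ per $N$ samples. This rate is largest at $\delta=1/24$, which is exactly where the boundary becomes rough.

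This loss does not satisfy Assumption C, and it shows why uniform control needs a tail condition. Suppose that $\delta N\to\infty$, and tilt $\theta$ by a slowly vanishing angle $r$ towards the first covariate. The first gradient step from this point has length of order $\delta Nr^3\to\infty$. It therefore moves the latitude from $1-o(1)$ to $o(1)$.

### 2.3. Spiked matrix and tensor models

Let $Y=J+\lambda\theta^{\otimes p}$ and $\mathcal L(x;Y)=-\langle Y,x^{\otimes p}\rangle$, where $J$ has i.i.d. centered sub-Gaussian entries of variance one. Here $k=p$.

**Proposition 2.2.** *Assumptions C and D hold, with $\xi(q)=\nu(q)=pq^{p-1}$.*

Thus $E_*=\sqrt p\,E_0(p-1)$, where $E_0(n)$ is the ground state energy of the pure $n$-spin model. We have $E_0(1)=1$, $E_0(2)=\sqrt2$ and $E_0(3)\approx1.657$ [ABC13]. For $p=2,3,4$ the critical latitudes are
$$\Big(\frac\delta{2\lambda}\Big)^{1/2},\qquad\Big(\frac{3\delta}{2\lambda}\Big)^{1/3},\qquad\approx\Big(\frac{2.75\,\delta}\lambda\Big)^{1/4}.$$

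**Remark 2.3.** Fix $\phi$, and let $H(x)=p^{-1/2}\langle J,x^{\otimes p}\rangle$ with $J$ Gaussian. For every $p$, the vector $\nabla H(x)$ is standard Gaussian on the tangent space, so the law of a single run does not depend on $p$. The energy $E_*=E_0(p-1)$ does.

## 3. Analysis of the two stages for all starts at once

In Sections 3–7, Assumptions A, C and D hold and $\delta\to0$. We write
$$\eta=\frac\delta N,\qquad\epsilon=\delta^{1/k},\qquad T=\frac1{\eta\epsilon^{k-2}}=N\epsilon^{2-2k},\qquad L=\log\frac1\delta,\qquad y_c=\frac{m_c}\epsilon .$$
Constants $C,c$ may change from line to line and never depend on $N$, which is taken to be large.

### 3.1. Search phase

Let $\mathcal K$ be the set of absolutely continuous $w:[0,\infty)\to\mathbb R$ with $w(0)=0$ and $\int_0^\infty\dot w^2\le E_*^2$. Consider the forced equation
$$\dot y=f(y)+\dot w,\qquad f(y)=k\lambda y^{k-1}.\tag{3.1}$$
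Fix $K,S>0$ and $\kappa\in(0,1)$. We say that a start $x$ *follows* $w$ if the solution of (3.1) with $y(0)=m(x)/\epsilon$ satisfies
$$\big|m_{\lfloor sT\rfloor}(x)/\epsilon-y(s)\big|\le\kappa\quad\text{for all }s\le S\text{ with }\sup_{[0,s]}|y|\le K .$$

**Theorem 3.1.** *For all $K,S,\kappa$, the following hold w.h.p.*

*(a) Every $x$ with $|m(x)|\le K\epsilon$ follows some $w\in\mathcal K$.*

*(b) For every $|y_0|\le K$ and every $w\in\mathcal K$, some $x$ with $m(x)=\epsilon y_0$ follows $w$.*

### 3.2. Descent phase

Outside a band whose width is of order $\epsilon$, no choice of start can resist the drift.

**Theorem 3.2.** *Let $\kappa\in(0,1/4)$. Put $\bar t=(1+\kappa)\frac T{2\lambda}\log\frac1\epsilon$ if $k=2$, and $\bar t=\kappa T$ if $k\ge3$. For every sufficiently large $K$, w.h.p. the following hold for all $x$ and all $t_0\le t\le M$.*

*(a) If $m_{t_0}(x)\ge K\epsilon$, then $m_t(x)>0$. If also $t\ge t_0+\bar t$, then $m_t(x)\ge1-\kappa$.*

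*(b) If $k$ is even and $m_{t_0}(x)\le-K\epsilon$, then $m_t(x)<0$.*

## 4. A uniform difference equation for online SGD

We show that, for all starts simultaneously, the directional error martingale can be replaced by the *frozen field*
$$\mathsf M_t(x)=-\eta\sum_{j=1}^t\nabla H^j(x)\cdot\theta .$$

It is convenient to clip the drift. For $\rho\in[\epsilon,1]$, let $[m]_\rho$ be the point of $[-\rho,\rho]$ nearest to $m$. *Clipped SGD* is the same algorithm with $\nabla\mathcal L(x;Y^t)$ replaced by the tangent field
$$V^t(x)=\phi'([m(x)]_\rho)\,(\theta-m(x)x)+\nabla H^t(x).$$
It agrees with SGD up to and including the first time that $|m_t|>\rho$. The mean of $V^t$ has norm at most $C\rho^{k-1}$ and Lipschitz constant at most $C\rho^{k-2}$.

**Proposition 4.1.** *Fix $S>0$, and let $n=\lceil S/(\eta\rho^{k-2})\rceil$. There is $C$, independent of $\rho$, such that with probability at least $1-Ce^{-N}$, clipped SGD satisfies, for all $x$ and all $t\le n$,*
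$$\Big|m_t-m_0+\eta\sum_{j<t}(1-m_j^2)\,\phi'([m_j]_\rho)-\mathsf M_t(x)\Big|\le CL\epsilon\rho .\tag{4.1}$$

Write $\varsigma_n=\delta\sqrt{n/N}$. The $n$ in the proposition satisfies $n\ge N$ and
$$\varsigma_n^2\le2S\rho^2(\epsilon/\rho)^k\le2S\epsilon^2 .\tag{4.2}$$
We use Bernstein's inequality in the following form. If $Z_0=0$ and the increments of a martingale $Z_t$ have conditional $\psi_1$ norm at most $b$, then
$$\mathbb P\Big(\max_{t\le n}|Z_t|\ge Cb(\sqrt{nu}+u)\Big)\le2e^{-u}\qquad(u>0).\tag{4.3}$$

### 4.1. Continuity in the start

Integrating (4.3) shows that $\max_{t\le n}|Z_t|$ has $L^{4N}$ norm at most $Cb\sqrt{nN}$ whenever $n\ge N$. Assumption C and the chaining bound of Lemma A.2 then give, for all $n\ge N$ and $r\le2$,
$$\Big\|\sup_{|x-x'|\le r}\max_{t\le n}|\mathsf M_t(x)-\mathsf M_t(x')|\Big\|_{4N}\le C\varsigma_n\sqrt r,\qquad\Big\|\sup_x\max_{t\le n}|\mathsf M_t(x)|\Big\|_{4N}\le C\varsigma_n .\tag{4.4}$$
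By Markov's inequality, any $L^{4N}$ bound holds pointwise, up to a factor $e$, outside an event of probability $e^{-4N}$.

**Lemma 4.2.** *In the setting of Proposition 4.1, for $r\le2$,*
$$\Big\|\sup_{|x-x'|\le r}\max_{t\le n}|X_t(x)-X_t(x')|\Big\|_{4N}\le C\sqrt r .$$

*Proof.* Let $\chi(v)=\min(|v|^2,|v|)$. For a unit vector $e$,
$$\log|e+v|\le e\cdot v+2\chi(v).$$
Indeed, the left side is at most $e\cdot v+|v|^2/2$, and it is also at most $|v|\le e\cdot v+2|v|$.

Let $D_t=X_t(x)-X_t(x')$, and condition on the first $t$ samples. If $D_t\ne0$, put
$$e=\frac{D_t}{|D_t|},\qquad U=\frac{V^{t+1}(X_t(x))-V^{t+1}(X_t(x'))}{|D_t|}.$$
The one-dimensional marginals of $U$ have bounded $\psi_1$ norm, and $|\mathbb EU|\le C\rho^{k-2}$. Normalization is 1-Lipschitz outside the open unit ball, so $|D_{t+1}|\le|D_t|\,|e-\eta U|$. By Cauchy–Schwarz and Lemma A.1 with $u=16\delta$,
$$\mathbb E|e-\eta U|^{4N}\le\big(\mathbb E\exp(-8\delta\,e\cdot U)\big)^{1/2}\big(\mathbb E\exp(16N\chi(\eta U))\big)^{1/2}\le\exp(C\delta\rho^{k-2}+C\delta^2).$$
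Since $n(\delta\rho^{k-2}+\delta^2)\le CN$, iterating gives $\|D_t\|_{4N}\le C|x-x'|$ for $t\le n$. The maximum over $t$ costs a factor $(n+1)^{1/4N}\le2$. Now apply Lemma A.2. ∎

### 4.2. Proof of Proposition 4.1

First fix $x$. One step has the form
$$X_j-X_{j-1}=-\eta V^j(X_{j-1})+\mathcal R_j,\qquad|\mathcal R_j|=\sqrt{1+|\eta V^j(X_{j-1})|^2}-1\le\chi(\eta V^j(X_{j-1})).\tag{4.5}$$
Each of the next three bounds fails with probability at most $Ce^{-4NL}$.

*Radial effects.* By Lemma A.1, $\exp(c\eta^{-1}\sum_{j\le n}|\mathcal R_j|)$ has mean at most $e^{C\delta n}$. Markov's inequality, (4.2) and $\delta\le\epsilon^2$ give
$$\sum_{j\le n}|\mathcal R_j|\le C\eta(\delta n+NL)=C(\varsigma_n^2+\delta L)\le CL\epsilon^2 .$$

*Displacement.* Apply (4.3) with $u=4NL+2N$ in each of the at most $5^N$ directions of a $\frac12$-net of the sphere. This gives
$$\max_{t\le n}\Big|\eta\sum_{j\le t}\nabla H^j(X_{j-1})\Big|\le C(\varsigma_n\sqrt L+\delta L)\le C\sqrt L\,\epsilon .$$
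The mean of $V$ contributes at most $C\eta n\rho^{k-1}\le C\rho$. Hence $\max_{t\le n}|X_t-x|\le R$, where $R=C\sqrt L\rho$.

*Freezing.* The martingale
$$\eta\sum_{j\le t}\mathbf 1\{|X_{j-1}-x|\le R\}\,\big(\nabla H^j(X_{j-1})-\nabla H^j(x)\big)\cdot\theta$$
has increments of conditional $\psi_1$ norm at most $C\eta R$. By (4.3), its absolute value stays below $CR\sqrt L\epsilon=CL\epsilon\rho$.

Summing (4.5) and taking the inner product with $\theta$ now gives (4.1) for this $x$. An $\epsilon^4$-net of the sphere needs at most $(3\epsilon^{-4})^N\le e^{3NL}$ points, so (4.1) holds on such a net with probability at least $1-Ce^{-N}$.

Finally, use Lemma 4.2 and (4.4) with $r=\epsilon^4$. Moving $x$ to the nearest point of the net changes each $m_t$ and each $\mathsf M_t$ by at most $C\epsilon^2$. It changes the drift term in (4.1) by at most $C\eta n\rho^{k-2}\epsilon^2\le C\epsilon^2$. ∎

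## 5. The range of the directional error in the search phase

For $x\in\mathbb S_0$, put
$$W_s(x)=\frac{\mathsf M_{\lfloor sT\rfloor}(x)}\epsilon=\frac1{\sqrt{NT}}\sum_{j\le sT}\zeta_j(x),\qquad\zeta_j(x)=-\nabla H^j(x)\cdot\theta .$$
For each fixed $x$ this path tends to zero. The set of all such paths does not.

**Proposition 5.1.** *For every $S$, the Hausdorff distance between $\{W(x):x\in\mathbb S_0\}$ and $\mathcal K$, in the supremum norm on $[0,S]$, tends to zero in probability.*

*Proof.* Fix an integer $d$ and let $\Delta=S/d$. Consider the vector of normalized increments
$$\Gamma(x)=\Delta^{-1/2}\big(W_{i\Delta}(x)-W_{(i-1)\Delta}(x)\big)_{1\le i\le d+1},$$
which includes one interval beyond time $S$.

*Step 1: for each unit vector $e\in\mathbb R^{d+1}$, $\max_xe\cdot\Gamma(x)\to E_*$ in probability.*

Write $Z=e\cdot\Gamma=\sum_jb_j\zeta_j$, where $N\sum b_j^2\to1$ and $\max|b_j|=O((NT)^{-1/2})$. Let $Z'=\sum_jb_j\mathcal G_j$, with $\mathcal G_j$ independent copies of $\mathcal G$. Then $\mathbb E\max Z'\to E_*$.

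Let $\mathcal N$ be an $r$-net of $\mathbb S_0$ with at most $(3/r)^N$ points, and define
$$\mathcal F(Z)=\frac1{\beta N}\log\sum_{x\in\mathcal N}e^{\beta NZ(x)} .$$
By (4.4) and $\varsigma_T=\epsilon$,
$$\mathbb E\,|\mathcal F(Z)-\max Z|\le C\sqrt r+\beta^{-1}\log(3/r).$$
The same holds for $Z'$ by Lemma A.2, since $\mathbb E(\mathcal G(x)-\mathcal G(x'))^2\le\xi'(1)|x-x'|^2$. So it suffices to show, for fixed $r$ and $\beta$, that $\mathbb E\mathcal F(Z)-\mathbb E\mathcal F(Z')\to0$ and $\operatorname{Var}\mathcal F(Z)\to0$.

Replace the $\zeta_j$ by the $\mathcal G_j$ one at a time. Put $u_j=\beta Nb_j$. Then $\sum u_j^2=O(N)$, and $\max|u_j|\to0$ because $T/N\to\infty$. Inserting the $j$th summand, with $\zeta=\zeta_j$ or $\zeta=\mathcal G_j$, changes $\mathcal F$ by $\Psi(u_j)/(\beta N)$, where
$$\Psi(u)=\log\langle e^{u\zeta}\rangle .$$
Here $\langle\cdot\rangle$ is the Gibbs average on $\mathcal N$ defined by the other summands, so it is independent of $\zeta$. Since $1/\langle e^{u\zeta}\rangle\le\langle e^{-u\zeta}\rangle$,
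$$\Psi'(u)^2\le\langle\zeta^2e^{u\zeta}\rangle\langle e^{-u\zeta}\rangle,\qquad|\Psi'''(u)|\le8\langle|\zeta|^3e^{u\zeta}\rangle\langle e^{-u\zeta}\rangle .$$
For $|u|\le c$, both right sides have bounded mean, by Cauchy–Schwarz, Jensen and Assumption C. Therefore
$$\mathbb E\Psi(u)=\frac{u^2}2\mathbb E\big[\langle\zeta^2\rangle-\langle\zeta\rangle^2\big]+O(|u|^3),\qquad\mathbb E\Psi(u)^2=O(u^2).$$

The quadratic term depends on the law of $\zeta$ only through its covariance. By Assumption D, each replacement thus changes $\mathbb E\mathcal F$ by $o(u_j^2/N)$, and the total change is $o(1)$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal F(Z)\le C\sum u_j^2/N^2\to0$.

*Step 2: the range of $\Gamma$.* Applying Step 1 along arbitrarily fine finite nets of unit vectors shows that $\max_x|\Gamma(x)|\le E_*+o(1)$ in probability. If $x$ maximizes $e\cdot\Gamma$, it follows that
$$|\Gamma(x)-E_*e|^2=|\Gamma(x)|^2-2E_*\,e\cdot\Gamma(x)+E_*^2\le o(1).$$
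So the range of $\Gamma$ is asymptotically contained in the ball of radius $E_*$, and it approximates every point of the boundary sphere. Dropping the last coordinate maps this sphere onto the whole ball of radius $E_*$ in $\mathbb R^d$. The range of the first $d$ coordinates therefore converges to that ball in Hausdorff distance.

*Step 3: interpolation.* The first $d$ normalized increments of the paths in $\mathcal K$ fill exactly the same ball. On each interval of the grid, these paths oscillate by at most $E_*\sqrt\Delta$. By (4.4), w.h.p. all the paths $W(x)$ oscillate there by at most $C\sqrt\Delta$, with $C$ independent of $d$. The Hausdorff distance is thus at most $C\sqrt\Delta+o(1)$. Let $d\to\infty$. ∎

**Proof of Theorem 3.1.** Use clipped SGD with $\rho=(K+1)\epsilon$, and apply Proposition 4.1 with its constant chosen so that $n\ge ST$. For $|m(x)|\le K\epsilon$, let $\bar x$ be the nearest point of the equator. By (4.2) and (4.4), w.h.p. for all such $x$ and all $t\le n$,
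$$|\mathsf M_t(x)-\mathsf M_t(\bar x)|\le C\epsilon^{3/2},\qquad|\mathsf M_t(x)|\le C\epsilon .$$
Then (4.1) gives $|m_t|\le C\epsilon$. Divide (4.1) by $\epsilon$ and use $-\phi'(m)=k\lambda m^{k-1}+O(|m|^k)$. The path $y_N(s)=m_{\lfloor sT\rfloor}/\epsilon$ satisfies, uniformly in $x$ and $s\le S$,
$$y_N(s)=y_N(0)+\int_0^sf([y_N]_{K+1})+W_s(\bar x)+o(1).$$

Let $y$ solve the same clipped equation, with the same initial value and with $w$ in place of $W(\bar x)+o(1)$. By Gronwall's inequality,
$$\sup_{[0,S]}|y_N-y|\le C\sup_{[0,S]}|W(\bar x)-w|+o(1).$$
If this is at most $\kappa$, then neither clipping is active while $|y|\le K$, and so $x$ follows $w$. On each latitude, $\bar x$ ranges over all of $\mathbb S_0$. Both claims now follow from Proposition 5.1. ∎

## 6. Uniform recovery and the descent phase

Let $s_k=\int_1^2dy/f(y)$, and define the doubling time $n(m)=\lceil s_k/(\eta|m|^{k-2})\rceil$.

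**Lemma 6.1.** *Let $\kappa'\in(0,1/4)$. If $K$ is large and $\rho_0$ is small, the following holds with probability at least $1-e^{-N/2}$. Every start with $K\epsilon\le|m_0|\le\rho_0$, and with $m_0>0$ if $k$ is odd, satisfies*
$$1-\kappa'\le\frac{m_t}{m_0}\le2+\kappa'\quad\text{for }t\le n(m_0),\qquad\frac{m_{n(m_0)}}{m_0}\ge2-\kappa' .$$

*Proof.* Apply Proposition 4.1 and (4.4), with $S=6^{k-2}s_k$, to each of the $O(L)$ powers of two $\rho\in[\epsilon,1]$. Given a start, use the one in $[3|m_0|,6|m_0|)$. By (4.2), $|\mathsf M_t|\le CK^{-k/2}\rho$, and so $|m_t|\le C\rho$.

Divide (4.1) by $m_0$. In the time variable $s=\eta|m_0|^{k-2}t$, the ratio $y=m_t/m_0$ satisfies
$$y(s)=1+\int_0^sf([y]_{\rho/|m_0|})+O(L\epsilon+K^{-k/2}+\rho_0),$$
with a constant independent of $K$ and $\rho_0$. The unperturbed solution increases from 1 to 2 in time $s_k$. Gronwall's inequality gives the stated bounds for clipped SGD, and these bounds show that the clipping is never active. ∎

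**Proof of Theorem 3.2.** Take $\kappa'$ small in terms of $\kappa$, and take $K$ and $\rho_0$ from Lemma 6.1. By Assumption A, solutions of $\dot m=-(1-m^2)\phi'(m)$ in $(0,1]$ are non-decreasing. There is also $S$ such that those started at or above $\rho_0/2$ exceed $1-\kappa/2$ at time $S$.

Apply Proposition 4.1 and (4.4) with $\rho=1$ and $n=\lceil S/\eta\rceil$. By Gronwall's inequality, all runs stay within $o(1)$ of this differential equation for $n$ steps, outside an event of probability $Ce^{-N}$.

Since $M$ is polynomial in $N$, w.h.p. this statement and Lemma 6.1 hold for every shifted stream $(Y^{t+j})_{j\ge1}$ with $t\le M$. They hold for all starts, so we may apply them at $X_t(x)$ for every $x$ and $t$.

Suppose that $m_{t_0}\ge K\epsilon$. Iterating Lemma 6.1, the latitude stays positive until it exceeds $\rho_0$. If $k\ge3$, the doubling times decrease geometrically, and their sum is at most $CK^{2-k}T$. If $k=2$, there are at most $\log(1/\epsilon)/\log(2-\kappa')$ doublings, each of length $\lceil T\log2/(2\lambda)\rceil$. In either case the total is at most $\bar t-n$, for $K$ large and $\kappa'$ small.

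For the next $n$ steps the latitude stays above $\rho_0/2$. Moreover, $m_t\ge\rho_0/2$ implies $m_{t+n}\ge1-\kappa$. Part (a) follows by induction.

For (b), suppose that $m_t\le-K\epsilon$. If $m_t\ge-\rho_0$, Lemma 6.1 keeps the latitude negative up to a later time at which it is again at most $-K\epsilon$. If $m_t<-\rho_0$, then $m_{t+1}\le-K\epsilon$, since one step changes the latitude by $o(1)$. Now iterate. ∎

### 6.1. Proof of Theorem 1.2

Let $K>y_c$ be as in Theorem 3.2, for an arbitrarily small $\kappa$. The hypothesis on $\alpha$ gives $M\gg T+\bar t$.

(a) A solution of (3.1) satisfies $\dot w^2=(\dot y-f(y))^2\ge-4\dot yf(y)$. Integrating, and recalling that $E_*^2=4\lambda y_c^k$, we get
$$y(s)^k\ge y(0)^k-y_c^k\qquad\text{for all }w\in\mathcal K.\tag{6.1}$$
If $y(0)\ge\gamma y_c$, continuity then gives $y\ge y_-$ at all times, where $y_-=(\gamma^k-1)^{1/k}y_c>0$. Hence $y(s)\ge f(y_-)s-E_*\sqrt s$, and $y$ reaches $K+1$ by a time $S$ that does not depend on $w$.

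Apply Theorem 3.1(a) at level $K+1$, with tolerance less than $\min(1,y_-)$. Every run from the cap stays positive until it reaches latitude $K\epsilon$, which it does by time $ST$. Theorem 3.2(a) completes the proof.

(b) Let $y(0)=\gamma y_c$, and let $\omega>0$ be small. First take $\dot w=\omega$ on $[0,1]$ and $\dot w=0$ afterwards. Then $w\in\mathcal K$, and $y$ reaches $K+1$ in finite time. Theorems 3.1(b) and 3.2(a) give a start with $m_M\ge1-\kappa$.

Next, choose $w$ so that $\dot y=-(|f(y)|+\omega)$ until $y=-\omega$, and set $\dot w=0$ afterwards. This descent takes finite time, and during it $|\dot w|\le2|f(y)|+\omega$. Therefore
$$\int\dot w^2\le\int_{-\omega}^{\gamma y_c}\frac{(2|f|+\omega)^2}{|f|+\omega}\,dy\le\int_{-\omega}^{\gamma y_c}(4|f|+\omega)\,dy=\gamma^kE_*^2+O(\omega).$$
So $w\in\mathcal K$ for small $\omega$. Theorem 3.1(b), with tolerance less than $\omega$, gives a start whose latitude becomes negative.

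(c) If $k$ is even, the drift carries this second path from $-\omega$ to $-K-1$ in finite time. Theorems 3.1(b) and 3.2(b) give a start with $m_M<0$.

Now let $U_\pm$ be the set of starts in $\{m=\gamma m_c\}$ such that $\pm m_t>K\epsilon$ for some $t\le M$. We have shown that both sets are non-empty. They are relatively open, since $X_t$ is continuous, and they are disjoint by Theorem 3.2. The set $\{m=\gamma m_c\}$ is connected, so one of its points lies in neither. ∎

## 7. The sample complexity of uniform recovery

We first identify the constant for $k\ge3$. For $y_0>y_c$, let $\mathcal T(y_0)$ be the supremum over $w\in\mathcal K$ of the blow-up time of (3.1) started from $y_0$. It is finite. Indeed, by Section 6.1 all solutions reach any given level in bounded time, and from a large level $y$ they double within time $Cy^{2-k}$.

Substitute $y(s)=y_0u(k\lambda y_0^{k-2}s)$. This turns (3.1) into the problem that defines $\tau_k(B)$, with $B=E_*^2/(k\lambda y_0^k)$. The condition $y_0>y_c$ becomes $B<4/k$. Consequently, if $\bar m/\epsilon\to y_0$,
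$$T\,\mathcal T(y_0)=\frac{N\epsilon^{2-2k}\,\tau_k(B)}{k\lambda y_0^{k-2}}=(1+o(1))\,\frac{NE_*^2}{\phi'(\bar m)^2}\cdot\frac{\tau_k(B)}B .\tag{7.1}$$
In particular $c_k<\infty$. Holding $u$ at 1 for time $B$ costs exactly $B$, so $c_k\ge1$.

**Proof of Theorem 1.3(a).** Let $k\ge3$. Choose $B$ with $\tau_k(B)/B<(1+\kappa/2)c_k$, let $y_0$ correspond to $B$, and set $\delta=(\bar m/y_0)^k$. Take $K$ from Theorem 3.2 for an arbitrarily small tolerance $\kappa'$.

For fixed $w$, solutions of (3.1) are monotone in their initial value. So by Theorem 3.1(a), all runs from the cap reach latitude $K\epsilon$ by time $T\mathcal T(y_0)$. After $\kappa'T$ further steps they are all above $1-\kappa'$, and they stay there. By (7.1), this happens before time $M$.

If $k=2$, choose $\delta$ so that $\bar m=\gamma m_c$, with $\gamma>1$ close to 1. By Section 6.1, all runs from the cap are above $1-\kappa'$ from time
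$$ST+(1+\kappa')\frac T{2\lambda}\log\frac1\epsilon=(1+\kappa'+o(1))\,\gamma^2N\alpha_u(\bar m)$$
onwards. This is less than $M$. ∎

**Proof of Theorem 1.3(b).** Passing to subsequences, we may assume that $\bar m/\epsilon\to y_0\in[0,\infty]$. If $y_0<y_c$ and $k$ is even, apply Theorem 1.2(c) with $y_0/y_c<\gamma<1$, increasing $M$ if necessary. If $k$ is odd, then $y_0>0$ by hypothesis. The following cases remain.

*Case $k=2$ and $y_0\ge y_c$.* Here $\delta\le(1+o(1))4\lambda\bar m^2/E_*^2$, so that $2\lambda\eta M\le(1-\kappa+o(1))\log(1/\bar m)$. Start at latitude $\max(\bar m,K\epsilon)=O(\bar m)$ and iterate Lemma 6.1. This gives
$$\max_{t\le M}|m_t|\le C\bar m\,(2+\kappa')^{2\lambda\eta M/\log2},$$
which tends to zero if $\kappa'$ is small in terms of $\kappa$.

*Case $k\ge3$ and $0<y_0<\infty$.* Here $M/T$ is bounded. We claim that for some $w\in\mathcal K$, the solution of (3.1) from $y_0$ is bounded on an interval $[0,S]$ with $S>\limsup M/T$. If $y_0>y_c$, this follows from (7.1). If $y_0\le y_c$, take the path $\dot y=-f(y)$, whose total cost is $4\lambda y_0^k\le E_*^2$.

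By continuity in the initial value, the solution from $\bar m/\epsilon$ with the same $w$ is also bounded on $[0,S]$. Theorem 3.1(b) gives a start at latitude $\bar m$ with $\max_{t\le M}|m_t|\le C\epsilon$.

*Case $k\ge3$ and $y_0=\infty$.* Here $M/n(\bar m)\le C\delta/\bar m^k\to0$. By Lemma 6.1, no run from latitude $\bar m$ leaves $[0,3\bar m]$ by time $M$. ∎

## 8. The boundary of the basin at a fixed step size

In this section $k=2$, $\delta$ is fixed, and Assumptions C′ and D hold. We again write $\eta=\delta/N$.

**Proof of Theorem 1.4(a).** Consider one step of two runs at $x$ and $x'$, with gradients $V$ and $V'$ and overlap $q=x\cdot x'$. In every $L^p$, the one-dimensional marginals of $V$ are $O(1)$, and $|V|=O(\sqrt N)$. Expanding the normalization gives, with errors in every $L^p$,
$$\Delta m=-\eta V\cdot\theta-\tfrac12\eta^2|V|^2m+O(N^{-2}),\tag{8.1}$$
$$\Delta q=-\eta(V\cdot x'+V'\cdot x)+\eta^2V\cdot V'-\tfrac12\eta^2(|V|^2+|V'|^2)q+O(N^{-2}).$$

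Put $Z=\sqrt Nm$. At every latitude, $|\mathbb E\Delta Z|\le C(1+|Z|)/N$ and $\mathbb E(\Delta Z)^2\le C/N$. By the inequalities of Doob and Gronwall, $\max_{t\le SN}|Z_t|$ is therefore tight for each $S$.

Now suppose that $Z$ and $Z'$ are bounded. Then $\mathbb EV\cdot x'=\phi'(m)(m'-mq)=O(1/N)$. By Assumption C′, moving the two points to the equator changes the covariances in Assumption D by $o(1)$. Hence
$$\mathbb E\Delta Z=\frac{\delta^2}N(\mu Z+o(1)),\qquad\operatorname{Cov}(\Delta Z,\Delta Z')=\frac{\delta^2}N(\xi(q)+o(1)),$$
$$\mathbb E\Delta q=\frac{\delta^2}N\big(\nu(q)-\nu(1)q+o(1)\big),\qquad\mathbb E(\Delta q)^2+\mathbb E(\Delta Z)^4=O(N^{-2}).$$

Use the time variable $s=\delta^2t/N$. Since $\nu$ is Lipschitz, Doob and Gronwall show that the overlaps converge to $F_s(q_{ij})$, uniformly on compact intervals. By the martingale central limit theorem [EK86, Theorem 7.1.4], the rescaled latitudes converge jointly to the solution of
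$$dZ^i=\mu Z^i\,ds+dB^i,\qquad Z^i_0=z_i .$$
Here $B$ is a Gaussian martingale with $d\langle B^i,B^j\rangle=\xi(F_s(q_{ij}))\,ds$. Since $\mu>0$, the quantity $e^{-\mu s}Z^i_s$ tends to $z_i-\mathcal B_i$, where $\mathcal B_i=-\int_0^\infty e^{-\mu s}dB^i_s$. The vector $\mathcal B$ has the stated covariance, and $z_i-\mathcal B_i\ne0$ almost surely.

It remains to show that a run with $|Z|\ge K$ keeps its sign until $|m|\ge\rho_1$, with probability close to one when $K$ is large. We treat $Z\ge K$; the other sign is identical. For $N^{-1/2}\le m\le\rho_1$, equation (8.1) gives
$$\mathbb E\Delta m=\frac{\delta^2}Nm\,(\mu+O(m)+o(1))\ge\frac{cm}N,$$
provided that $\rho_1$ is small.

Let $u(Z)=(1+Z^2)^{-1/2}$. Then $|u''|\le2u^3$, and $Zu'\le-u/2$ for $Z\ge1$. Also $\mathbb E[(\Delta Z)^2;|\Delta Z|>1]=O(N^{-10})$. For a large constant $K_0$, Taylor's formula gives
$$\mathbb E\Delta u\le-\frac{cu}N+\frac{Cu^3}N+O(N^{-10})\le-c'N^{-3/2}\qquad\text{when }K_0\le Z\le\rho_1\sqrt N .$$
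The exit time from this interval therefore has mean $O(N^{3/2})$, and w.h.p. no step up to that time has $|\Delta Z|>1$. By optional stopping, the probability of exiting at the lower end is at most $u(K)/u(K_0)+o(1)$. Let $N\to\infty$, then $s\to\infty$, and then $K\to\infty$. ∎

**Proof of Theorem 1.4(b).** Put $q=1-r^2/2$. By part (a),
$$P(r)=\frac1\pi\arccos\frac{\xi_\delta(q)}{\xi_\delta(1)}\asymp\big(\xi_\delta(1)-\xi_\delta(q)\big)^{1/2}.$$
Let $d_s=1-F_s(q)$, which stays in $[0,1]$. By convexity, $\xi(1)-\xi(1-d)\asymp d$ on this interval. Hence
$$P(r)^2\asymp\int_0^\infty e^{-2\mu s}d_s\,ds,\qquad\dot d=\nu(1)(1-d)-\nu(1-d).$$

The right side of this differential equation is concave in $d$. It vanishes at zero, where its slope is $\Lambda=\nu'(1)-\nu(1)$. Therefore
$$d_0e^{-\nu(1)s}\le d_s\le\min(1,d_0e^{\Lambda s}).$$
If $\Lambda\le2\mu$, these bounds show that the integral is $d_0^{1+o(1)}$. If $\Lambda>2\mu$, then for each $\Lambda'\in(0,\Lambda)$ there is $c>0$ such that also $d_s\ge\min(c,d_0e^{\Lambda's})$. In that case the integral is $d_0^{2\mu/\Lambda+o(1)}$. Finally, $d_0=r^2/2$, and $\Lambda>2\mu$ is equivalent to $\delta>4\lambda/\nu'(1)$. ∎

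## Appendix A. Bounds on random vectors and random fields

**Lemma A.1.** *Let $U\in\mathbb R^N$ satisfy $\|U\cdot v\|_{\psi_1}\le C_0$ for all unit vectors $v$. Let $\delta\le1$, $\eta=\delta/N$ and $\chi(v)=\min(|v|^2,|v|)$. There are $C,c$, depending only on $C_0$, such that*
$$\mathbb E\exp\big(u\,\chi(\eta U)/\eta\big)\le1+Cu\delta\qquad\text{for }0\le u\le c.$$

*Proof.* Let $G$ be an independent standard Gaussian vector. For $v\in\mathbb R^N$, put $v_0=v\min(1,\sqrt N/|v|)$. Shifting $G$ by $v_0$, and then using symmetry and Markov's inequality, we get
$$\mathbb E\big[e^{v\cdot G};|G|\le3\sqrt N\big]\ge e^{v\cdot v_0-|v_0|^2/2}\,\mathbb E\big[e^{(v-v_0)\cdot G};|G|\le2\sqrt N\big]\ge\tfrac34e^{\frac12\min(|v|^2,\sqrt N|v|)} .$$
Take $v=U/(3C_0\sqrt N)$ and average over $U$. The left side becomes at most 2. So $Q=\min(|U|^2/N,|U|)$ satisfies $\mathbb Ee^{2cQ}\le3$ for some $c>0$.

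Now $\chi(\eta U)/\eta=\min(\delta|U|^2/N,|U|)\le Q$. Using $e^x\le1+xe^x$, we obtain
$$\mathbb E\exp\big(u\chi(\eta U)/\eta\big)\le1+u\delta\,\mathbb E\big[N^{-1}|U|^2e^{cQ}\big].$$
Since $\mathbb E|U|^4\le CN^2$, Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2.** *Let $Z$ be a continuous random field on $\mathbb S^{N-1}$ or $\mathbb S_0$, with values in a normed space. If $\|Z(x)-Z(x')\|_{4N}\le A|x-x'|$ for all $x,x'$, then for $r\le2$,*
$$\Big\|\sup_{|x-x'|\le r}|Z(x)-Z(x')|\Big\|_{4N}\le CA\sqrt r,$$
*where $C$ is an absolute constant.*

*Proof.* For $i\ge0$, let $\mathcal N_i$ be a $2^{-i}$-net with at most $(3\cdot2^i)^N$ points. Let $D_i$ be the largest increment of $Z$ between points of $\mathcal N_i\cup\mathcal N_{i+1}$ at distance at most $4\cdot2^{-i}$. There are at most $(9\cdot2^i)^{2N}$ such pairs, so $\|D_i\|_{4N}\le12A2^{-i/2}$.

Choose $i_0$ with $2^{-i_0}<r\le2^{1-i_0}$. Approximating $x$ and $x'$ successively in the nets $\mathcal N_i$, for $i\ge i_0$, bounds the supremum by $3\sum_{i\ge i_0}D_i$. ∎

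## Appendix B. Deferred proofs from Section 2

Write $\nabla\mathcal L=\pi_xD\mathcal L$, where $D$ is the Euclidean gradient and $\pi_x$ is the projection onto $x^\perp$. We have $\|\pi_x-\pi_{x'}\|\le2|x-x'|$, and centering at most doubles the norms in Assumptions C and C′. So it suffices to check those bounds for $D\mathcal L$ or for $DH$. Since $k\ge2$, we also have $\nabla H=\nabla\mathcal L$ on the equator.

**Proof of Proposition 2.1.** Here $D\mathcal L(x)=g(a\cdot x,y)\,a$. If $\partial_ug$ is bounded, then
$$|D\mathcal L(x)\cdot v|\le(|g(0,y)|+C|a\cdot x|)\,|a\cdot v|,\qquad|(D\mathcal L(x)-D\mathcal L(x'))\cdot v|\le C|a\cdot(x-x')|\,|a\cdot v| .$$
Each right side is a product of two sub-Gaussian variables, which gives Assumption C. Under polynomial growth, the constants $C$ become polynomials in $|a\cdot x|$, $|a\cdot x'|$ and $|y|$. Hölder's inequality then gives Assumption C′.

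For $x,x'\in\mathbb S_0$, the pair $(a\cdot x,a\cdot x')$ has the law of $(G,G')$ and is independent of $(z,y)$. Moreover $\pi_xa\cdot\theta=z$, and $N^{-1}\pi_xa\cdot\pi_{x'}a\to1$ in $L^2$, uniformly in $x$ and $x'$. This gives the formulas for $\xi$ and $\nu$.

Let $g_n(y)$ be the normalized Hermite coefficients of $g(\cdot,y)$. Then $\xi(q)=\sum\mathbb E[z^2g_n^2]q^n$ and $\nu(q)=\sum\mathbb E[g_n^2]q^n$. Their derivatives at 1 are $\mathbb E[z^2(\partial_ug)^2]$ and $\mathbb E[(\partial_ug)^2]$, which are finite. Neither series is constant, since otherwise $\ell$ would be affine in $u$, and $\phi$ would be affine. ∎

**Proof of Proposition 2.2.** The variable $DH(x)\cdot v$ is a linear form in the entries of $J$. Its coefficient tensor has Euclidean norm at most $p$ and is $p(p-1)$-Lipschitz in $x$. This gives Assumption C. With $q=x\cdot x'$,
$$\mathbb E\big[DH(x)DH(x')^T\big]=pq^{p-1}I+p(p-1)q^{p-2}x'x^T,$$
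from which Assumption D follows. ∎
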